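# Correlated Sources over Deterministic Broadcast Channels at the Cooperative Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two correlated finite memoryless sources are sent losslessly over a two-receiver broadcast channel, and independent private messages fill the remaining capacity. If the receivers decoded jointly, each source pair would displace $H(S_1,S_2)$ nats of private data. For every finite deterministic channel with two nonconstant outputs, we determine when separate receivers can approach this price, with the source rate allowed to tend to zero. They can if and only if the source distribution can be simulated, approximately and without communication, from the uniform distribution on the output pairs of the channel. The corresponding necessary condition holds for every discrete memoryless broadcast channel and every positive source rate. It rests on a theorem of independent interest: two parties sharing a finite source can generate $n$ copies of a distribution with $o(n)$ bits of help only if they can approximate that distribution with no help.

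## I. Introduction

Let $(S_1,S_2)\sim P$ be a finite memoryless source and $p(y_1,y_2|x)$ a discrete memoryless broadcast channel (DM-BC). An encoder maps $n$ source pairs and two uniform messages $M_1,M_2$ into $N$ channel inputs. The messages are independent of each other and of the source. Decoder $k$ must recover $(S_k^n,M_k)$ from $Y_k^N$. A triple $(r,R_1,R_2)$ is *achievable* if some sequence of codes with $N\to\infty$ has
$$n/N\to r,\qquad N^{-1}\log|\mathcal M_k|\to R_k,$$
and vanishing probability of error. The triple $(1,0,0)$ corresponds to the problem of Han and Costa [1].

Let $C=\max_{p(x)}I(X;Y_1,Y_2)$. Every achievable triple obeys the *cooperative bound*
$$rH(S_1,S_2)+R_1+R_2\le C. \tag{1}$$
For a deterministic channel, $C$ is also the sum capacity with separate receivers [9]. We can therefore define the *price* of a source pair as the least amount of private data that it displaces:
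$$\pi(P)=\inf\Big\{\frac{C-R_1-R_2}{r}:\ (r,R_1,R_2)\text{ achievable},\ r>0\Big\}.$$
By (1), $\pi(P)\ge H(S_1,S_2)$. The Slepian–Wolf theorem says that separating two encoders costs nothing in total rate. We ask when the same is true of two decoders.

Han and Costa gave a sufficient condition for reliable transmission, which Kramer and Nair [2] corrected and Minero and Kim [3] simplified. Necessary conditions appear in [4]–[6]. Conclusive results are known for the Gray–Wyner network [8], for degraded source sets and more capable channels [5], [7], and, in terms of the capacity region, for sources that are independent given their common part [6]. Separate source and channel coding is optimal in all these cases. It already fails on the deterministic Blackwell channel [1], where the correlation of the outputs can carry that of the sources. For general noisy channels, even Marton's region for independent messages is suboptimal [10].

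We identify exactly which correlations a deterministic channel with nonconstant outputs carries at no extra price. They are those that can be obtained from its outputs by *non-interactive simulation*, a notion going back to Witsenhausen [11] and studied in [12]–[15].

The main work is the converse. A code close to (1) has an output law within relative entropy $o(n)$ of a memoryless one. Maximal correlation and hypercontractivity [16]–[18] give some obstructions to simulation, but they do not characterize it. We show that *every* obstruction survives an $o(n)$ perturbation, by building a simulation out of the decoders.

Section II recalls the results we use, and Section III states the theorems. Sections IV and V prove them, with two lemmas and an example deferred to the appendices. Section VI discusses what remains open. Logarithms are natural.

## II. The Han–Costa Condition and Non-Interactive Simulation

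We need the coding theorem only in the form of [3, Theorem 2] with $U_0$ constant.

**Theorem 1** ([1]–[3]). *The triple $(1,0,0)$ is achievable if, for some $p(u_1,u_2,x|s_1,s_2)$,*
$$\begin{aligned}
H(S_1)&<I(U_1,S_1;Y_1)-I(U_1;S_2|S_1),\\
H(S_2)&<I(U_2,S_2;Y_2)-I(U_2;S_1|S_2),\\
H(S_1,S_2)&<I(U_1,S_1;Y_1)+I(U_2,S_2;Y_2)-I(U_1,S_1;U_2,S_2).
\end{aligned}$$

Let $Q$ be a pmf on a finite product set. A pmf on $\mathcal S_1\times\mathcal S_2$ is *exactly simulable* from $Q$ if it is the law of $(S_1',S_2')$ in a Markov chain
$$S_1'-Y_1^d-Y_2^d-S_2',\qquad (Y_1^d,Y_2^d)\sim Q^d, \tag{2}$$
for some $d$. Let $\mathcal N(Q)$ be the closure of the set of such pmfs. Distances between pmfs are measured in $\ell_1$.

Write $\rho(Q)$ for the maximal correlation. Every $P\in\mathcal N(Q)$ has $\rho(P)\le\rho(Q)$. Moreover, $\rho(Q)=1$ exactly when the bipartite support graph of $Q$ is disconnected, that is, when $Q$ has a common part. In that case $\mathcal N(Q)$ contains every pmf [11], [12].

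## III. A Necessary and Sufficient Condition

Given a DM-BC, let $Q$ be the unique law of $(Y_1,Y_2)$ induced by an input that attains $C$. For a deterministic channel, $Q$ is uniform on the attainable output pairs.

**Theorem 2.**

*(a) Fix any DM-BC, the source alphabets, and $\alpha>0$. There is $\epsilon>0$ such that, if $P$ has distance more than $\alpha$ from $\mathcal N(Q)$, every achievable triple satisfies*
$$r\,\big(H(S_1,S_2)+\epsilon\big)+R_1+R_2\le C. \tag{3}$$

*(b) If the channel is deterministic and neither output is constant, then*
$$\pi(P)=H(S_1,S_2)\quad\Longleftrightarrow\quad P\in\mathcal N(Q).$$
*If, in addition, $P$ is exactly simulable from $Q$, some achievable triple with $r>0$ meets (1) with equality.*

Part (a) follows from the next result, which involves no channel.

**Theorem 3.** *Fix a pmf $Q$ on a finite set $\mathcal Y\times\mathcal Z$, the source alphabets, and $\alpha>0$. There is $\epsilon>0$ such that the following holds for all $n$, $N$ and $P$. Let $(S_1^n,S_2^n)\sim P^n$ be jointly distributed with $(Y^N,Z^N)$ and a discrete $W$. Let $\hat S_1^n$ be a function of $(W,Y^N)$, and $\hat S_2^n$ a function of $(W,Z^N)$. Suppose that*
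$$H(W)\le\epsilon n,\qquad D(p_{Y^NZ^N}\|Q^N)\le\epsilon n,$$
$$\frac1n\sum_{i=1}^n\Pr\{(\hat S_{1i},\hat S_{2i})\ne(S_{1i},S_{2i})\}\le\epsilon .$$
*Then $P$ is within distance $\alpha$ of $\mathcal N(Q)$.*

*Remark 1:* The variable $W$ may be the transcript of an interactive protocol, or advice from a helper who sees both sequences. Private randomness is covered by appending independent fair bits to $Q$, which does not change $\mathcal N(Q)$. Thus, given unlimited samples of $Q$, approximating $P^n$ takes either no communication or $\Omega(n)$ bits.

*Remark 2:* By [13] and [14, Theorem 1.5], there is a computable $d_0$, depending on $Q$, $\delta$ and the source alphabets, such that (2) with $d=d_0$ comes within $\delta$ of every simulable pmf. For rational $P$ and $Q$, the distance from $P$ to $\mathcal N(Q)$ can therefore be computed to any precision.

*Remark 3:* For the channels of Theorem 2(b), we obtain the following consequences.

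a) *Common parts.* If the channel outputs have a common part, every source has price $H(S_1,S_2)$. If they do not, every source with a common part has a strictly higher price.

b) *Separation.* Suppose $\rho(Q)<1$. Applying (3) to a shared fair bit shows that a common message of rate $R_0$ obeys $(1+\epsilon)R_0+R_1+R_2\le C$ for some $\epsilon\in(0,1]$. Gray–Wyner descriptions of rates $a_0,a_1,a_2$ satisfy $a_0+a_1+a_2\ge H(S_1,S_2)$ and $a_0+a_k\ge H(S_k)$. Hence separate coding pays at least $H(S_1,S_2)+\epsilon I(S_1;S_2)$. For every dependent source in $\mathcal N(Q)$, joint coding attains the optimal price and separate coding does not.

c) *The Blackwell channel.* Here $Q$ is uniform on $\{00,01,10\}$. Let $S_1,S_2$ be fair bits that differ with probability $p\le1/2$. There is a threshold $p^*\in(1/4,1/3]$ such that the price equals the joint entropy exactly when $p\ge p^*$. Maximal correlation and hypercontractivity allow every $p\ge1/4$. For $1/4<p<p^*$, suitably padded sources pass the capacity-region comparison of Khezeli and Chen [6, Theorem 6] but violate (3). Appendix C proves these claims.

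## IV. Proof of Theorem 2

*Converse:* We may assume $r>0$. We use the standard bound on the output law of a good code [19]. Since $D(p(\cdot,\cdot|x)\|Q)\le C$ for every $x$, Fano's inequality gives
$$\begin{aligned}
D(p_{Y_1^NY_2^N}\|Q^N)&\le NC-I(X^N;Y_1^N,Y_2^N)\\
&\le N\big(C-rH(S_1,S_2)-R_1-R_2\big)+o(N).
\end{aligned}$$
Take $\epsilon$ from Theorem 3. If (3) fails, the right side is at most $\epsilon n$ for large $N$. Theorem 3, with $W$ constant, then puts $P$ within $\alpha$ of $\mathcal N(Q)$. This proves (a). Since $\mathcal N(Q)$ is closed, it also proves necessity in (b).

*Achievability:* Let $P\in\mathcal N(Q)$. If $Q$ is a product, the channel consists of two noiseless links of positive capacity, and $P$ is a product. Separate compression then meets (1). So assume that $H(Y_1)+H(Y_2)>C$ under $Q$.

Choose (2) with $(S_1',S_2')$ close in law to $P$, and couple this pair maximally with $(S_1,S_2)\sim P$. By Fano's inequality,
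$$\Delta=H(S_1|S_1')+H(S_2|S_2')$$
can be made arbitrarily small. It can be made zero if $P$ is exactly simulable. Extend the $d$ output pairs to $N\ge d$ pairs by independent draws from $Q$. The Markov chain gives
$$I(S_1,Y_1^N;S_2,Y_2^N)\le NI(Y_1;Y_2)+\Delta .$$

Apply Theorem 1 to the $N$-fold channel with $U_k=Y_k^N$ and sources $(S_k,M_k)$. Here $M_k$ is uniform, has entropy $h_k$, and is independent of everything else. It suffices that
$$H(S_1,S_2)+h_k<NH(Y_k),\qquad k=1,2,$$
$$H(S_1,S_2)+h_1+h_2<NC-\Delta .$$
Divide $h_1+h_2$ in the proportion $H(Y_1):H(Y_2)$. For large $N$, the first two inequalities then follow from the third. Integer constraints on the message sets disappear on applying the same argument to blocks of independent copies.

Thus $r=1/N$ is achievable with $C-R_1-R_2=r(H(S_1,S_2)+\Delta)$. This proves the rest of (b). ∎

## V. Proof of Theorem 3

The argument has three steps. We first add side information $\Omega$ that reveals little about the source. Given $\Omega$, each party then generates its own sequence, with the correct marginal law, from fresh samples of $Q$. The joint law of the generated sequences may be almost singular to the true one. We show that the estimates nevertheless have nearly the same letterwise statistics, because these statistics have an expansion determined by the two marginal laws alone.

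*Notation:* The theorem is trivial if $\rho=\rho(Q)=1$, so let $\rho<1$. We may assume that the marginals $Q_Y,Q_Z$ have full support and, after appending fair bits, at least two letters each. Write $Y=Y^N$ and $Z=Z^N$, and set
$$Q_b=(1-b)Q+b\,Q_Y\times Q_Z,\qquad \mathsf d_b(\Omega)=\mathsf E\,D(p_{YZ|\Omega}\|Q_b^N).$$
Note that $I(\Omega;Y,Z)\le\mathsf d_b(\Omega)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|F\|_2=(\mathsf E|F|^2)^{1/2}$.

The following lemma produces one term of the expansion.

**Lemma 4.** *Fix $Q$ as above, $\gamma,\eta\in(0,1)$, and $K\ge1$. There is $L=L(Q,\gamma,\eta,K)$ with the following property. Suppose $\mathsf d_0(W)\le m$, where $m>0$. Let $F(W,Y)$ and $G(W,Z)$ be finite-dimensional vectors with $\|F\|_2,\|G\|_2\le1$. Then there exist*

- *$m'\in[m,Lm]$ and $W'=(W,V)$, with $V$ generated from $(W,Y,Z)$ and independent noise, such that $\mathsf d_0(W')\le m'$;*
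- *finite-dimensional vectors $\bar F(W')$, $\bar G(W')$, $F'(W',Y)$, $G'(W',Z)$, each with $\|\cdot\|_2\le1$;*
- *a linear map $B\mapsto B'$ of bilinear forms with $\|B'\|\le\rho\|B\|$,*

*for which the following holds. Let $b\in\{0,\gamma\}$. Consider any law of $(\Omega,Y,Z)$ in which $W'$ is a function of $\Omega$, the laws of $(W',Y)$ and $(W',Z)$ are unchanged, and $\mathsf d_b(\Omega)\le Km'$. Then every $\Omega$-measurable bilinear form with $\|B\|\le1$ satisfies*
$$\big|\mathsf EB(F,G)-\mathsf EB(\bar F,\bar G)-(1-b)\,\mathsf EB'(F',G')\big|\le\eta. \tag{4}$$

*Proof:* See Appendix B.

*Side information:* Let $\sigma=\sqrt{|\mathcal S_1||\mathcal S_2|}$. Choose $\delta\in(0,1)$ with $5\sigma\delta\le\alpha/2$, and an integer $q\ge1$ with $\rho^q\le\delta$. Put $\gamma=\delta/q^2$ and $\eta=\delta/q$. Working downwards from $l=q$, define
$$K_q=8/\min Q_\gamma,\qquad L_l=L(Q,\gamma,\eta,K_l),\qquad K_{l-1}=K_lL_l .$$

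Start from $W_0=W$ and $m_0=2\epsilon n$, so that $\mathsf d_0(W_0)\le m_0$. With $\mathbf e_s$ denoting a standard basis vector, let
$$F^{(0)}=n^{-1/2}(\mathbf e_{\hat S_{1i}})_{i\le n},\qquad G^{(0)}=n^{-1/2}(\mathbf e_{\hat S_{2i}})_{i\le n}.$$
Apply Lemma 4 $q$ times. Step $l$ uses $K_l$ and produces $W_l$, $m_l$, $\bar F^{(l-1)}$, $\bar G^{(l-1)}$, and the next pair $F^{(l)},G^{(l)}$. Set $\Omega=W_q$ and $L^*=L_1\cdots L_q$. Then
$$\mathsf d_0(\Omega)\le m_q\le2L^*\epsilon n,\qquad K_qm_q\le K_lm_l\quad(1\le l\le q). \tag{5}$$

*Local generation:* We use Marton's sequential coupling [20] on each side separately. Fix a value $\omega$ of $\Omega$. The parties hold independent pairs with law $Q_\gamma$, obtained from $Q$ by resampling one coordinate with probability $\gamma$.

At time $j$, the first party converts its fresh letter into $Y_j\sim p_j=p(\cdot|\omega,Y^{j-1})$, using a maximal coupling of $Q_Y$ and $p_j$. The second party does the same with $p_j'=p(\cdot|\omega,Z^{j-1})$. Call the resulting law of $(\Omega,Y,Z)$ the *simulated law*. It preserves the laws of $(\Omega,Y)$ and $(\Omega,Z)$.

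Given $\omega$ and both pasts, the simulated law of $(Y_j,Z_j)$ is within $\|p_j-Q_Y\|_1+\|p'_j-Q_Z\|_1$ of $Q_\gamma$. By $D\le\chi^2$ and Pinsker's inequality, its divergence from $Q_\gamma$ is at most
$$\frac{4}{\min Q_\gamma}\big(D(p_j\|Q_Y)+D(p_j'\|Q_Z)\big).$$
Summing over $j$ shows that the simulated law has $\mathsf d_\gamma(\Omega)\le K_qm_q$.

*Comparison:* By (5), inequality (4) applies at every step, both to the true law with $b=0$ and to the simulated law with $b=\gamma$. Let $B^{(0)}=B$, and let $B^{(l)}$ be its successive images. Iteration gives
$$\Big|\mathsf EB(F^{(0)},G^{(0)})-\sum_{l=0}^{q-1}(1-b)^l\,\mathsf EB^{(l)}(\bar F^{(l)},\bar G^{(l)})\Big|\le q\eta+\rho^q\le2\delta .$$
Each expectation in the sum has magnitude at most one and depends only on the law of $\Omega$. Hence the two values of $\mathsf EB(F^{(0)},G^{(0)})$ differ by at most $4\delta+q^2\gamma=5\delta$.

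Let $P_{\omega,i}$ and $P^*_{\omega,i}$ be the true and simulated laws of $(\hat S_{1i},\hat S_{2i})$ given $\omega$. By construction, $P^*_{\omega,i}\in\mathcal N(Q)$. Take $B$ block diagonal, with $i$th block equal to $\sigma^{-1}$ times the entrywise sign of $P_{\omega,i}-P^*_{\omega,i}$. Then $\|B\|\le1$, so
$$\frac1n\sum_i\mathsf E\|P_{\Omega,i}-P^*_{\Omega,i}\|_1\le5\sigma\delta\le\alpha/2. \tag{6}$$

The added side information depends on the source only through $(W,Y,Z)$. Therefore
$$I(S_1^n,S_2^n;\Omega)\le H(W)+I(Y,Z;\Omega|W)\le(1+2L^*)\epsilon n.$$
The source pairs are independent, so Pinsker's inequality and the assumed error bound give
$$\frac1n\sum_i\mathsf E\|P_{\Omega,i}-P\|_1\le2\epsilon+\sqrt{2(1+2L^*)\epsilon}. \tag{7}$$
Since $L^*$ does not depend on $\epsilon$, $n$, $N$ or $P$, we can choose $\epsilon$ to make (7) at most $\alpha/2$. By (6) and (7), some $P^*_{\omega,i}$ is within $\alpha$ of $P$. ∎

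## VI. Discussion

Minero and Kim [3] asked which ingredients of joint coding are essential, and found that the common part of the sources is not one of them. For the deterministic channels of Theorem 2(b), we have a converse counterpart at the cooperative bound. Whenever any scheme approaches the price $H(S_1,S_2)$, so does the Han–Costa scheme with no common auxiliary variable, applied to blocks of channel uses. Only one source pair at a time has to be matched to the outputs.

We do not determine $\pi(P)$ outside $\mathcal N(Q)$, or the largest source rate at which (1) can be met. The constant $\epsilon$ comes from nested choices of scale and is very small. For noisy channels we prove only necessity. There, Theorem 2(a) may be applied to any joint channel with the given marginals, as in Sato's bound [21]. Finding the exact condition for noisy channels whose sum capacity meets that bound is a natural next step.

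## Appendix A: A Channel Comparison Lemma

For $\theta\in(0,1)$, form $\tilde Y$ by replacing each letter of $Y$, independently with probability $\theta$, by a fresh draw from $Q_Y$. Form $Y^\theta$ by then erasing each letter with probability $\theta$. Define $\tilde Z$ and $Z^\theta$ likewise.

Write $D[\,\cdot\,]$ and $D[\,\cdot\,|\,\cdot\,]$ for the relative entropy and conditional relative entropy of the indicated variables. The reference law is the one in which $(Y,Z)\sim Q_b^N$, independently of any side information. The next lemma is a variant of the erasure comparisons in [22], [23].

**Lemma 5.** *Let $\rho<1$ and fix $\gamma$. For each $\theta$ there is $\theta'\in(0,\theta)$ such that, for $b\in\{0,\gamma\}$, every $N$, and every law of $(Y,Z)$,*
$$D[Y^\theta,Z]\le D[Y^{\theta'}]+2D[Z|Y].$$
*The same holds with $Y$ and $Z$ exchanged.*

*Proof:* First let $N=1$ and $O=(Y^\theta,Z)$. Under the reference law, the support graph of $(Y,O)$ is connected, because the erasure outputs form a copy of the support graph of $Q_b$. Hence there is $\lambda\in[1,2)$ such that, for every law of $(Y,O)$,
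$$D[Y]+D[O]\le\lambda D[Y,O].$$
This is hypercontractivity in entropic form [16], [17], and it also follows from compactness. Away from the reference law, the ratio $(D[Y]+D[O])/D[Y,O]$ is continuous on the laws with finite divergence. It is less than 2, since equality would make the likelihood ratio a function of $Y$ and also of $O$, hence constant. At the reference law, its limit superior is one plus the maximal correlation of $(Y,O)$, which is also less than 2.

Since $D[Y,O]=D[Y]+D[Z|Y]$, we obtain
$$D[O]\le(\lambda-1)D[Y]+2D[Z|Y].$$
Let $u(x)=D(Q_Y+x(p_Y-Q_Y)\|Q_Y)$. Then $u'(0)=0$ and $u''(x)\le\chi^2/(1-x)$, where
$$\chi^2=\chi^2(p_Y\|Q_Y)\le2D[Y]/\min Q_Y.$$
Integrating twice gives
$$D[Y^{\theta'}]=(1-\theta')u(1-\theta')\ge(1-\theta')\big(D[Y]-\chi^2\theta'\log(e/\theta')\big).$$
For all small $\theta'$, uniformly in $p_Y$, this is at least $(\lambda-1)D[Y]$. This proves the case $N=1$.

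For general $N$, let $U_j=(O_{<j},Y^{\theta'}_{>j})$. Applying the case $N=1$ conditionally on $U_j$, and then convexity, gives
$$D[U_j,O_j]-D[U_j,Y_j^{\theta'}]\le2D[Z_j|Y_j,U_j]\le2D[Z_j|Y,Z_{<j}].$$
On summing over $j$, the left side telescopes and the right side becomes $2D[Z|Y]$. ∎

## Appendix B: Proof of Lemma 4

The side information consists of Gaussian observations of $F$ and $G$. Using such observations to reduce conditional covariances is an idea from pinning and stochastic localization [24]–[26]. The expansion imitates the derivation of the Wiener chaos by iterated martingale representation.

For an observation $\sqrt sF+\xi$ with standard Gaussian noise $\xi$, we use the identities [27], [28]
$$\frac{d}{ds}I=\frac12\,\mathrm{mmse},\qquad \frac{d}{ds}\,\mathrm{mmse}=-\mathsf E\big|\mathrm{Cov}(F\mid\sqrt sF+\xi)\big|^2. \tag{8}$$
They also hold conditionally on variables independent of $\xi$. It suffices to prove (4) with $9\eta$ in place of $\eta$. Every object defined for $F$ below has a counterpart for $G$.

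*Revealing the letters:* For $s>0$, let $W_F=(W,\sqrt sF+\xi_F)$. Give each position $j$ a rate-one exponential clock $t_j$, shared by the two sides. The clocks, the Gaussian noises, and the two resampling noises are mutually independent and independent of $(W,Y,Z)$. Put
$$T_t=\{j:t_j\le t\},\qquad \tau=\log(1/\theta).$$
We identify $(T_\tau,\tilde Y_{T_\tau})$ with $Y^\theta$.

Let $\mathcal F_t$ be generated by $W_F$, the clock history up to time $t$, and $\tilde Y_{T_t}$. Define
$$F_t=\mathsf E[F|\mathcal F_t],\qquad \Sigma=\mathrm{Cov}(F|\mathcal F_t),\qquad \langle x\rangle=\mathsf E\int_0^\tau x\,dt,$$
$$e_F(s,\theta)=\|F-F_\tau\|_2^2,\qquad h_F(s,\theta)=s\langle|\Sigma|^2\rangle .$$
The sum $e_*=e_F+e_G$ lies in $[0,2]$. It is nonincreasing in $s$ and nondecreasing in $\theta$. By (8), the sum $h_*=h_F+h_G$ satisfies $\int_0^\infty h_*\,ds/s\le2\tau$.

*Choice of scale:* Let $k=\lceil\eta^{-2}\rceil$ and $J=1+12K/\eta^2$. Set $\theta_1=1/2$, and let $\theta_{i+1}=\theta_i'$ be given by Lemma 5. Draw $i$ uniformly from $\{1,\dots,k\}$ and $\log(s/m)$ uniformly from $[0,\ell]$, where $\ell$ is a large constant.

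By telescoping, the nonnegative quantity $e_*(s,\theta_i)-e_*(Js,\theta_{i+1})$ has mean at most $2/k+2(\log J)/\ell\le3\eta^2$. The mean of $h_*(s,\theta_i)$ is at most $2\log(1/\theta_k)/\ell$. Markov's inequality therefore gives deterministic $s$ and $\theta=\theta_i$ with
$$e_*(s,\theta)-e_*(Js,\theta')\le9\eta^2,\qquad h_*(s,\theta)\le\zeta:=\frac{6\log(1/\theta_k)}{\ell}. \tag{9}$$

Take $W'=(W_F,W_G)$, $m'=2s$, $L=2e^\ell$, $\bar F=F_0$ and $\bar G=G_0$. By (8),
$$\mathsf d_0(W')=\mathsf d_0(W)+I(W';Y,Z|W)\le m+s\le m'.$$
Put $\mu=Km'=2Ks$. Below, $c$ denotes constants that depend only on $(Q,\gamma,\eta,K)$, and not on $\ell$. We assume $\zeta\le1$.

Now fix any law of $(\Omega,Y,Z)$ allowed by the lemma, with the clocks and resampling noises independent of it. Objects defined from one side alone keep their laws, so (9) still holds.

*Discarding the unrevealed part:* Let $V'$ be a fresh Gaussian observation of $F$ with parameter $s_1=6\mu/\eta^2$, so that $s+s_1=Js$. Lemma 5, applied conditionally on $(\Omega,V')$, gives
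$$\begin{aligned}
I(V';Y^\theta,Z|\Omega)&\le D[Y^{\theta'}|\Omega,V']+2D[Z|Y,\Omega]\\
&\le I(V';Y^{\theta'}|\Omega)+2\mu .
\end{aligned}$$
Here we used that $V'$ is independent of $Z$ given $(\Omega,Y)$, and that $D[Y|\Omega]+D[Z|Y,\Omega]\le\mu$. Also,
$$I(V';\Omega|W_F,Y^{\theta'})\le I(Y;\Omega|W_F)\le\mu.$$
The chain rule now yields
$$I(V';\Omega,Y^\theta,Z|W_F)\le I(V';Y^{\theta'}|W_F)+3\mu.$$
Subtract both sides from $I(V';F|W_F)$ and use (8):
$$\begin{aligned}
\tfrac{s_1}{2}\,\mathrm{mmse}(F|\Omega,Y^\theta,Z)&\ge I(V';F|\Omega,Y^\theta,Z)\\
&\ge I(V';F|W_F,Y^{\theta'})-3\mu\\
&\ge\tfrac{s_1}{2}\,e_F(Js,\theta')-3\mu .
\end{aligned}$$
By (9) and the Pythagorean identity,
$$\big\|\mathsf E[F-F_\tau\mid\Omega,Y^\theta,Z]\big\|_2^2\le10\eta^2.$$
Hence $|\mathsf EB(F-F_\tau,G)|\le4\eta$.

The symmetric estimate gives $|\mathsf EB(F_\tau,G-G_\tau)|\le4\eta$, because $F_\tau$ is a function of $(\Omega,Y,T_\tau)$ and independent resampling noise. Thus
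$$|\mathsf EB(F,G)-\mathsf EB(F_\tau,G_\tau)|\le8\eta. \tag{10}$$

*Information bounds:* Let the components of $\phi(y)$ form an orthonormal basis of the mean-zero functions under $Q_Y$. Define $\psi(z)$ likewise. The matrix $\Xi=\mathsf E_Q[\phi\psi^{\mathsf T}]$ has norm $\rho$. Write $\phi_j=\phi(\tilde Y_j)$ and $\psi_j=\psi(\tilde Z_j)$. Unless a range is shown, sums and vectors indexed by $j$ at time $t$ run over $j\notin T_t$.

Let $d(t)=D[\tilde Y_{T_t}|W_F,T_t]$, which is at most $\mu$. Differentiating with respect to the clocks and using the chain rule gives
$$d'=\mathsf E\sum_jD(p_{\tilde Y_j|\mathcal F_t}\|Q_Y),\qquad d''+d'=\mathsf E\sum_{j\ne j'}I(\tilde Y_j;\tilde Y_{j'}|\mathcal F_t).$$
Since $d'(0)\ge0$ and $d'(\infty)=0$, each right side has integral at most $\mu$ over $[0,\infty)$. The first identity applies equally to the pairs $(\tilde Y_j,\tilde Z_j)$ in the joint filtration $\mathcal H_t$, generated by $\Omega$, the clock history, and $(\tilde Y_{T_t},\tilde Z_{T_t})$.

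Define
$$u_j=\mathsf E[\phi_j|\mathcal F_t],\qquad \Lambda_j=\mathrm{Cov}(\phi_j|\mathcal F_t),$$
$$v_j=\mathsf E[\phi_j|\mathcal H_t],\qquad \Xi_j=\mathrm{Cov}(\phi_j,\psi_j|\mathcal H_t).$$
Write $\mathrm{Cov}((\phi_j)_j|\mathcal F_t)=\Lambda+\Lambda^{\rm off}$, where $\Lambda=\mathrm{diag}(\Lambda_j)$. Resampling ensures $\theta I\preceq\Lambda\preceq cI$. Under the reference law, $\phi_j$ and $\psi_j$ have cross-covariance $\Xi^*=(1-\theta)^2(1-b)\Xi$. Pinsker's inequality therefore gives
$$\Big\langle|\Lambda-I|^2+|\Lambda^{\rm off}|^2+|v-u|^2+\sum_j|\Xi_j-\Xi^*|^2\Big\rangle\le cs. \tag{11}$$

*Truncating the martingale:* Let $\Gamma=\mathrm{Cov}(F,(\phi_j)_j|\mathcal F_t)$, with blocks $\Gamma_j$. The martingale $F_t$ is constant between clock rings. Every function of $\tilde Y_j$ is affine in $\phi_j$, so its jump at $t_j$ is
$$\Gamma_j\Lambda_j^{-1}(\phi_j-u_j).$$
Here and below, coefficients are evaluated just before the jump.

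Set $\beta=\sqrt\zeta/s$. Let $\Pi$ be the spectral projection of $\Gamma^{\mathsf T}\Gamma$ onto eigenvalues greater than $\beta$, and let $x=|\Gamma\Pi|^2$. Then $\Pi$ has rank at most $x/\beta$.

For any random vectors $U$ and $\tilde U$,
$$|\mathrm{Cov}(U,\tilde U)|^2\le|\mathrm{Cov}\,U|\,|\mathrm{Cov}\,\tilde U|.$$
To see this, write the left side as $\mathsf E[(U_1\cdot U_2)(\tilde U_1\cdot\tilde U_2)]$ for two independent centered copies of the pair, and apply Cauchy–Schwarz. Taking $U=F$ and $\tilde U=\Pi(\phi_j)_j$, conditionally on $\mathcal F_t$, gives
$$x\le|\Sigma|\big(c\sqrt{x/\beta}+|\Lambda^{\rm off}|\big).$$
Hence $x\le c|\Sigma|^2/\beta+2|\Sigma||\Lambda^{\rm off}|$. By (9) and (11), $\langle x\rangle\le c\sqrt\zeta$.

Define
$$A^F=\Gamma(I-\Pi)\Lambda^{-1},\qquad \mathcal I_F=\sum_{j:\,t_j\le\tau}A^F_j(\phi_j-u_j).$$
The definition of $\Pi$ and the orthogonality of martingale increments give
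$$\|A^F\|^2\le c\sqrt\zeta/s,\qquad \|F_\tau-\bar F-\mathcal I_F\|_2^2\le\langle x\rangle/\theta\le c\sqrt\zeta. \tag{12}$$
In particular, $\|\mathcal I_F\|_2\le1+c\zeta^{1/4}$. On the other hand, (11) and (12) give
$$\|\mathcal I_F\|_2^2=\big\langle\mathrm{tr}\big(A^F\Lambda(A^F)^{\mathsf T}\big)\big\rangle\ge\langle|A^F|^2\rangle-c\zeta^{1/4}\langle|A^F|^2\rangle^{1/2}.$$
Consequently,
$$\langle|A^F|^2\rangle^{1/2}\le1+c\zeta^{1/4}. \tag{13}$$

*Passing to the joint filtration:* Let $\mathcal I_F^*=\sum_{j:\,t_j\le\tau}A^F_j(\phi_j-v_j)$. This is the terminal value of an $\mathcal H_t$-martingale started at zero.

The difference $\mathcal I_F-\mathcal I_F^*$ is the sum of the drift $\int_0^\tau A^F(v-u)\,dt$ and a compensated jump martingale. The latter has second moment $\langle\sum_j|A^F_j(v_j-u_j)|^2\rangle$. By (11) and (12),
$$\|\mathcal I_F-\mathcal I_F^*\|_2\le(1+\sqrt\tau)\,\sup\|A^F\|\,\langle|v-u|^2\rangle^{1/2}\le c\zeta^{1/4}.$$

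Write $\approx$ for equality up to $c\zeta^{1/4}$, and $A^F_{ja}$ for column $a$ of $A^F_j$. Since $B$, $\bar F$ and $\bar G$ are $\mathcal H_0$-measurable, the martingale covariance formula gives
$$\begin{aligned}
\mathsf EB(F_\tau,G_\tau)&\approx\mathsf EB(\bar F+\mathcal I_F^*,\ \bar G+\mathcal I_G^*)\\
&=\mathsf EB(\bar F,\bar G)+\Big\langle\sum_{j,a,a'}(\Xi_j)_{aa'}\,B(A^F_{ja},A^G_{ja'})\Big\rangle .
\end{aligned} \tag{14}$$
By (11)–(13), replacing each $\Xi_j$ with $\Xi^*$ changes the last term by at most
$$\sup\|A^F\|\,\Big\langle\sum_j|\Xi_j-\Xi^*|^2\Big\rangle^{1/2}\langle|A^G|^2\rangle^{1/2}\le c\zeta^{1/4}.$$

*The next pair of vectors:* On the event $T_t=T$, the matrix $A^F$ is a function $A^{F,T}$ of $(W_F,\tilde Y_T)$ that does not depend on $t$. Let $w_T=\int_0^\tau\Pr\{T_t=T\}\,dt$, and define
$$F'_{Tja}=(1-\theta)\sqrt{w_T}\;\mathsf E[A^{F,T}_{ja}\mid W_F,Y],\qquad j\notin T.$$
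Define $G'$ likewise, and put
$$B'(f,g)=\sum_{T,\ j\notin T}\ \sum_{a,a'}\Xi_{aa'}\,B(f_{Tja},g_{Tja'}).$$
This form is a direct sum of copies of $\Xi\otimes B$, so $\|B'\|\le\rho\|B\|$.

The two resampling noises are independent of each other and of $(\Omega,Y,Z)$. Hence the last term of (14), with $\Xi^*$ in place of $\Xi_j$, equals $(1-b)\mathsf EB'(F',G')$. By (13), $\|F'\|_2$ and $\|G'\|_2$ are at most $(1-\theta)(1+c\zeta^{1/4})$.

Finally, choose $\ell$ so large that $c\zeta^{1/4}\le\min\{\eta,\theta_k\}$, with $c$ covering the accumulated errors. Both norms are then at most one, and (10) and (14) give (4) with error $9\eta$. This choice of $\ell$, and hence $L$, depends only on $(Q,\gamma,\eta,K)$. ∎

## Appendix C: The Blackwell Channel

*The threshold:* The simulable values of $p$ form an interval $[p^*,1/2]$, because $\mathcal N(Q)$ is closed and noise can be added locally. Let $\phi(1)=\sqrt2$ and $\phi(0)=-1/\sqrt2$. Then $\mathsf E\phi(Y_1)\phi(Y_2)=-1/2$, so $\rho(Q)=1/2$. The signs of $\sum_j\phi(Y_{1j})$ and $-\sum_j\phi(Y_{2j})$ differ with limiting probability $\arccos(1/2)/\pi=1/3$. This is Witsenhausen's construction [11], and it shows that $p^*\le1/3$.

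Suppose $p=1/4$ were simulable. There would be sequences of $[-1,1]$-valued functions $f(Y_1^d)$ and $g(Y_2^d)$ with means tending to zero and $\mathsf Efg\to1/2$. Let $w_f,w_g$ be the squared norms of their degree-one parts in the product basis. Then
$$\mathsf Efg\le\tfrac14+\tfrac18(w_f+w_g)+o(1),$$
so $w_f\to1$. The normalized degree-one part $\xi=\sum_ja_j\phi(Y_{1j})$ has $\mathsf E|\xi|\ge\sqrt{w_f}$. Thus $|\xi|\to1$ in $L^2$. Its eighth moments are uniformly bounded, so $\mathsf E\xi^4\to1$. But $\mathsf E\xi^4=3-\frac32\sum_ja_j^4\ge\frac32$. Hence $p^*>1/4$.

A symmetric binary pair satisfies every hypercontractive inequality that its maximal correlation permits [12]. So neither test excludes any $p\ge1/4$.

*Comparison with [6]:* Fix $p\in(1/4,p^*)$. Pad the sources with independent private parts of equal entropy, obtaining $(\bar S_1,\bar S_2)$ with joint entropy $\kappa\log3$. This source is not in $\mathcal N(Q)$. By (3), it cannot be sent with $\kappa$ channel uses per pair.

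The condition of [6, Theorem 6] requires $\kappa$ times the capacity region to contain every $(R_0,R_1,R_2)$ such that
$$R_0\le a,\qquad R_0+R_k\le a+H(\bar S_k|U),\qquad R_0+R_1+R_2\le a+H(\bar S_1,\bar S_2|U)$$
for some $U$, where $a=\min_kI(U;\bar S_k)$. We show that it holds for large $\kappa$.

Binary hypercontractivity and tensorization [17], [18] give $I(U;\bar S_1,\bar S_2)\ge a/(1-p)$. Put
$$I_0=I(S_1;S_2),\qquad h=\frac{\kappa\log3+I_0}{2},\qquad \nu=\frac p{1-p},\qquad R^*=\frac{I_0}{1-\nu}.$$
All the triples above satisfy $R_0+R_k\le h$ and $(1+\nu)R_0+R_1+R_2\le\kappa\log3$. The maximal vertices of this polytope are
$$(0,h,h-I_0),\quad(0,h-I_0,h),\quad(h,0,0),\quad(R^*,h-R^*,h-R^*).$$
The first three are achievable for large $\kappa$, since $\frac12\log3<H(Y_k)<\log2$ and the common-message capacity is $\log 2$.

For the fourth, use Marton's region [9], as stated in [3, Remark 3], with $U_k=Y_k$, a fair sign $U_0$, and
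$$p(y_1,y_2|u_0)=Q(y_1,y_2)\big(1+u_0t(y_1-y_2)\big).$$
As $t\to0$, a second-order expansion gives $I(U_0;Y_1,Y_2)=(4/3+o(1))I(U_0;Y_k)$. A small common rate $R_0=I(U_0;Y_k)$ is therefore achievable with equal private rates and total rate $\log3-(1/3+o(1))R_0$. Since $\nu>1/3$, this covers the fourth vertex for large $\kappa$. ∎
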